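# Tame and Wild Spiders: Determinacy Dichotomies for Fixed Boolean Self-Join-Free Queries and Graph Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a Boolean conjunctive query $Q$ without constants and ask whether one can decide if given conjunctive views determine $Q$ over unrestricted databases. For self-join-free $Q$, one can exactly when each connected component is hierarchical or has the form $A(\bar u,y),E(y,z),B(z,\bar w)$. For the query defined by an undirected graph $H$, one can exactly when $\chi(H)=\omega(H)$. For every $Q$ whose core has no tree component, determinacy either coincides with conjunctive rewritability or is undecidable.

## I. Introduction

Suppose the owner of a database cares about a single yes/no question. From time to time she is asked to publish some views, and she wants to know whether they give the answer away. The views change, but the question does not.

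A set $\mathcal V$ of views *determines* a query $Q$ if any two structures that agree on all views of $\mathcal V$ agree on $Q$. So each Boolean conjunctive query (CQ) $Q$ has its own decision problem:

> **DET($Q$).** Given a finite set $\mathcal V$ of CQs, does $\mathcal V$ determine $Q$?

Gogacz and Marcinkowski [GM15] proved that CQ determinacy is undecidable. Their query is a spider whose number of legs grows with the Thue system being encoded. We ask which *fixed* queries can take its place.

Call $Q$ **tame** if it has a conjunctive rewriting over every finite set of CQ views that determines it, and **wild** otherwise. Rewritability is decidable [LMSS95], so DET($Q$) is decidable for tame $Q$.

Let $at(x)$ be the set of atoms containing $x$. A query is *hierarchical* if any two sets $at(x),at(y)$ are nested or disjoint. A *dumbbell* is a Boolean query
$$A(\bar u,y)\wedge E(y,z)\wedge B(z,\bar w)$$
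with three different relation symbols and with $\bar u,y,z,\bar w$ all different. The tuples $\bar u,\bar w$ may be empty, and the order of arguments does not matter. Our queries have no constants.

**Theorem 1.** *Let $Q$ be a Boolean self-join-free CQ. If each connected component of $Q$ is hierarchical or a dumbbell, then DET($Q$) is in polynomial time. Otherwise it is undecidable. Moreover, $Q$ is tame if and only if it is hierarchical.*

For a finite simple graph $H$ with at least one edge, let $Q_H$ be the Boolean query with atoms $E(u,v),E(v,u)$ for each edge $uv$.

**Theorem 2.** *If the chromatic number of $H$ equals its clique number, then $Q_H$ is tame. Otherwise DET($Q_H$) is undecidable.*

Both proofs use a more general dichotomy. A *tree* is a structure whose incidence multigraph is a tree. This multigraph joins an element to an atom once for each occurrence.

**Theorem 3.** *Let $Q$ be a Boolean CQ such that no component of its core is a tree. Then either $Q$ is tame or DET($Q$) is undecidable.*

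Thus a spider with two variables is enough: determinacy of
$$\exists y,z\;\; A(y)\wedge E(y,z)\wedge B(z)\wedge C(z)$$
is undecidable, and it becomes decidable if any atom is removed. The triangle join $R(x,y),S(y,z),T(z,x)$ and the undirected pentagon are undecidable, while the undirected triangle is tame.

The best-known decidable cases restrict the views, for instance to one free variable [NSV10] or to paths [A11, P11]. The undecidability proofs of [GM15] and, for finite databases, of [GM16] let both the views and the query vary. We know of no earlier classification by the query, with the views left arbitrary.

We borrow several ideas. The green-red chase is from [GM15], following Nash, Segoufin and Vianu (see [NSV10]). Mapping the chase back onto a minimal query is also used in [BBJT20]. Our examples of determinacy without rewriting follow the pattern of the path examples of [NSV10, A11] and of the lame spiders of [GM15]. Hierarchical queries are familiar from probabilistic databases [DS07], and coding relations by incomparable structures is a classical technique [HN04].

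### A. Finite databases and other limits

As in [GM15], structures may be infinite. All our undecidability results also hold for determinacy over finite structures. The positive results are proved for the unrestricted version only. We do not classify trees with self-joins or queries with free variables, and Theorem 3 does not come with an algorithm for recognizing tame queries.

> **OUTLINE.** Section III proves the positive results. Sections IV and V reduce the negative ones to a single lemma, which is proved in Sections VI–IX.

## II. Preliminaries

### A. Basic notions

All arities are positive. We identify a CQ with its canonical structure, together with a list of free variables. We write $A\to B$ if there is a homomorphism from $A$ to $B$, and call $A$ *$Q$-free* if $Q\not\to A$. Connectivity and distance refer to the Gaifman graph. The *girth* is the least number of atoms on a cycle of the incidence multigraph.

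A finite structure is a *core* if all its endomorphisms are automorphisms. Every Boolean CQ is equivalent to its core, and self-join-free queries are cores. If $Q$ is a core, $\rho:A\to Q$ and $Q\to A$, then composing with an automorphism gives a *section*: a homomorphism $\sigma:Q\to A$ with $\rho\sigma=\mathrm{id}$.

A *counterexample* for $\mathcal V$ and a Boolean $Q$ is a pair $(G,R)$ of structures, green and red, that agree on $\mathcal V$, with $Q\to G$ and $Q\not\to R$. One exists exactly when $\mathcal V$ does not determine $Q$. When convenient, we give both structures the same domain.

### B. The shadow

The *shadow* $S=S(\mathcal V,Q)$ is built as follows. Take the elements of $Q$, called *old*, and no atoms. For each $V\in\mathcal V$ and each $h:V\to Q$, add a copy $V^h$ of $V$ in which each free variable $x$ is $h(x)$ and the quantified variables are fresh. The maps $h$ combine into a projection $S\to Q$.

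The shadow is the expansion of the conjunction of all view facts true in $Q$. Hence $Q$ has a conjunctive rewriting over $\mathcal V$ if and only if $Q\to S$ [LMSS95, NSV10].

**Lemma 4.** *Let $Q$ be a Boolean core with components $Q_1,\dots,Q_m$.*

*(i) Dropping the views that do not map to $Q$, and splitting the others into components, affects neither determinacy nor rewritability.*

*(ii) A set of connected views determines $Q$ if and only if it determines every $Q_i$.*

*(iii) DET($Q$) is decidable if and only if every DET($Q_i$) is. If every $Q_i$ is tame, so is $Q$.*

*Proof:* (i) If $(G,R)$ is a counterexample for the remaining views, then $(G\times Q,R\times Q)$ is one for all views. In a counterexample every remaining view is nonempty, so agreeing on it is the same as agreeing on its components. The shadow changes only in how often copies are repeated.

(ii) Given a counterexample for $Q_i$, add the same disjoint copy of the other components to both structures. The red structure stays $Q_i$-free because $Q$ is a core. The other direction is trivial.

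(iii) The same construction shows that a set $\mathcal V$ of connected views determines $Q_i$ if and only if $\mathcal V\cup\{Q_j:j\ne i\}$ determines $Q$. The rest follows from (i) and (ii). □

These constructions preserve finiteness.

### C. Three results we use

**(F1)** [GM15, GM16] Determinacy of a CQ by CQ views, with constants allowed, is undecidable. So is finite determinacy.

**(F2)** Sparse incomparability ([FV98]; [K13, Theorem 1]). For each finite structure $A$ and each $k$ there is a finite $A'\to A$ of girth greater than $k$ such that $A'\to B$ implies $A\to B$ whenever $B$ has at most $k$ elements.

**(F3)** [NZ04] Let $H',H$ be finite graphs such that no two homomorphisms $H'\to H$ differ in exactly one vertex. For each $k$ there are a finite graph $K$ of girth greater than $k$ and a surjective homomorphism $c:K\to H'$ such that every homomorphism $K\to H$ is $\varphi c$ for some homomorphism $\varphi:H'\to H$.

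## III. The recoloring game

In this section $Q$ is a Boolean core and all views map to $Q$. For a set $P$ of atoms of $Q$, let $\partial P$ be the set of variables occurring both in $P$ and outside $P$.

**Definition 5.** *$P$ is **available** if some homomorphism $P\to S$ fixes $\partial P$ pointwise. A nonempty $P$ is a **piece** if its atoms are connected through variables outside $\partial P$.*

Every $P$ splits into pieces whose boundaries lie in $\partial P$, and they are available if $P$ is. A piece is a single atom or has the form $at(I)=\bigcup_{x\in I}at(x)$. If the atoms of $Q$ can be partitioned into available sets, then the homomorphisms glue to give $Q\to S$, so there is a rewriting.

The *game* starts with all atoms of $Q$ green. A move takes a monochromatic available piece and gives it the other color. The game is won when all atoms are red. We identify a position with its set of red atoms.

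**Lemma 6.** *If $\mathcal V$ determines $Q$, then the game can be won.*

*Proof:* The green-red chase starts with a green copy $C_0$ of $Q$. Stage $C_n$ arises from a monochromatic match $\mu$ of a view $V$ in $C_{n-1}$. One adds a copy of $V$ in the other color, with the same values of the free variables and with fresh quantified ones. Determinacy implies that a red match of $Q$ appears at a finite stage [GM15, Section III].

Ignoring colors, there is a retraction $r_n:C_n\to C_{n-1}$ sending fresh elements to their $\mu$-values. Let $\rho$ be the composed retraction onto $Q$. Say that a position is *realized* in $C_n$ if some section $\sigma$ of $\rho$ sends each atom to an atom of the color prescribed by the position. Only the initial position is realized in $C_0$, and the winning one is eventually realized.

Let $\sigma$ realize $X$ in $C_n$, and let $P$ consist of the atoms whose colored images are not in $C_{n-1}$. These images lie in the new copy of $V$. So $P$ is monochromatic, and $r_n\sigma$ realizes $X\triangle P$ in $C_{n-1}$.

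Map the new copy onto $V^{\rho\mu}\subseteq S$, using $\rho$ on its elements from $C_{n-1}$. The composition of this map with $\sigma$ fixes $\partial P$, so $P$ is available. Recoloring its pieces leads from $X\triangle P$ to $X$. By induction, every realized position is reachable. □

### A. Two tame species

**Lemma 7.** *Hierarchical cores are tame.*

*Proof:* Each piece is a single atom or a single set $at(x)$, so any two pieces are nested or disjoint. If the game can be won, every atom lies in an available piece. The maximal available pieces then partition $Q$. □

**Lemma 8.** *If $H$ is complete, then $Q_H$ is tame.*

*Proof:* Suppose the game can be won but there is no rewriting. Automorphisms of $Q_H$ extend to $S$, so they preserve availability. If one single atom were available then all would be, giving a partition. Hence every available piece is $at(I)$, with $I\neq\emptyset$ and at least two vertices outside $I$.

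Let $at(I_1),at(I_2),\dots$ be a shortest winning play. We claim that after move $t$ every vertex outside $I_t$ lies on an edge colored differently from $at(I_t)$. This holds for $t=1$. Assume it for $t$. The monochromatic set $at(I_{t+1})$ meets $at(I_t)$, so it has the same color, and therefore $I_{t+1}\subseteq I_t$. The inclusion is proper because the play is shortest. The edges between $I_t\setminus I_{t+1}$ and the complement of $I_t$ keep their color, which proves the claim for $t+1$.

So all $I_t$ lie in $I_1$, and the edges outside $at(I_1)$ stay green, a contradiction. □

### B. The dumbbell

**Lemma 9.** *If $Q$ is a dumbbell, then DET($Q$) is in polynomial time.*

*Proof:* Each view has a unique homomorphism to $Q$, which gives each of its variables a *type*. So $S$ can be computed, and rewritability and availability tested, in polynomial time. Assume that there is no rewriting.

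An element is *$A$-marked* if it occupies the position of $y$ in an $A$-atom, and *$B$-marked* if it occupies the position of $z$ in a $B$-atom. Neighbors are taken along $E$. We show that $\mathcal V$ determines $Q$ if and only if:

1. $\{A,E\}$ and $\{E,B\}$ are available; and
2. some view $W$ has an atom $E(u,v)$, with $u,v$ free, such that $v$ has no $A$-marked neighbor or $u$ has no $B$-marked neighbor.

*Only if.* The available pieces cover $Q$, but no family of them partitions it. Suppose $\{A\}$ is available. Then $\{E,B\}$ is not, so $\{B\}$ is, so $\{A,E\}$ is not, so $\{E\}$ is, and we have a partition. Thus $\{A\}$ is unavailable, and symmetrically so is $\{B\}$. This gives 1.

Suppose 2 fails, and follow the induction of Lemma 6 up to the first stage containing a red $Q$. Each set $P$ in that induction is one of $\emptyset,\{E\},\{A,E\},\{E,B\}$. Regard these four sets as positions. The only way to leave them is to recolor $\{E\}$ in position $\{E,B\}$ or, symmetrically, $\{A,E\}$.

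In the first case both ends of the edge already exist. So the new atom comes from an atom $E(u,v)$, with $u,v$ free, of a view matched in red. The variable $v$ has an $A$-marked neighbor, and its image is $B$-marked in red. Hence a red $Q$ existed one stage earlier, a contradiction. The winning position is therefore never realized, contrary to determinacy.

*If.* By 1 and the absence of a rewriting, $\{A\}$, $\{B\}$ and $Q$ are unavailable. So no view has a marked free variable, or an $E$-atom with both ends marked. The shadow contains
$$E(y_1,z),\quad E(y,z),\quad E(y,z_1),$$
where $y_1$ is $A$-marked and $z_1$ is $B$-marked. The first atom comes from a view $V$ in which a free variable $v'$ has an $A$-marked neighbor.

By symmetry, let $v$ have no $A$-marked neighbor in $W$. Map $W$ to $S$ as follows. Send $A$-marked variables to $y_1$ and their neighbors to $z$. Send the other variables of type $y$ to $y$, and the other variables of type $z$ to $z_1$. Send all $A$-atoms onto one at $y_1$, and all $B$-atoms onto one at $z_1$. This takes $(u,v)$ to $(y,z_1)$.

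Now let $G,R$ agree on $\mathcal V$, with $Q\to G$. This match extends to $S\to R$, and we use the same names for the images. Agreement on $W$ gives $G\models E(y,z_1)$. So $V$ has a match in $G$ sending $v'$ to $z_1$ and every other variable to its type. By agreement on $V$, the element $z_1$ has an $A$-marked neighbor in $R$. Thus $Q\to R$. □

## IV. Two wild species

**Lemma 10.** *A Boolean self-join-free query that is not hierarchical is wild.*

*Proof:* Let $at(y)$ and $at(z)$ intersect, with neither containing the other. Take these views: $at(y)$ with only $y$ quantified; $at(z)$ with only $z$ quantified; and each atom containing both or neither of $y,z$, with nothing quantified.

Suppose $G,R$ agree on them, and fix a match of $Q$ in $G$. After changing the value of $y$, the atoms $at(y)$ hold in $R$. Those among them that contain $z$ then hold in $G$, so all of $at(z)$ holds in $G$ with the new value of $y$. After changing the value of $z$ too, $at(z)$ holds in $R$. The resulting assignment satisfies all of $Q$ in $R$.

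A homomorphism $Q\to S$ must send $y$ to the fresh element of the first view, because of an atom in $at(y)\setminus at(z)$. Likewise it sends $z$ to the fresh element of the second view. No atom of $S$ contains both. □

With self-joins, a view can match $Q$ in unintended ways, and so enlarge the shadow. We prevent this by using (F3).

**Lemma 11.** *If $H$ is a connected core graph that is not complete, then $Q_H$ is wild.*

*Proof:* In a core, $N(u)\subseteq N(v)$ implies $u=v$. In particular $H$ has minimum degree at least 2. Let $k$ be its number of edges.

*Step 1: controlling the matches.* Let $H'$ have vertices $(v,t)$ for $v\in H$ and $0\le t\le m$, with $m$ large. Join $(v,t)$ to $(v',t')$ if $vv'$ is an edge and $|t-t'|\le1$. A homomorphism $H'\to H$ is an automorphism $g_t$ on each layer. Since $N(g_t(v))\subseteq N(g_{t+1}(v))$, all $g_t$ are equal.

So (F3) applies and gives $K$ and $c$. For each $v\in H$ choose vertices $x_v,p_v$ of $K$ whose $c$-images have first coordinate $v$. Choose all these *special* vertices in layers more than $k$ apart. Let $K_v(x,\bar p)$ be $Q_K$ with free variables $x=x_v$ and $\bar p=(p_u)_{u\in H}$. In $H$ it holds exactly on the tuples $(g(v),(g(u))_{u\in H})$, for automorphisms $g$.

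*Step 2: the views.* We will choose two edges $e,e'$, seen as sets of vertices, that are the only edges inside $e\cup e'$. For $F\in\{e,\ e\cup e',\ e'\}$, let $V_F$ consist of $H$ without the edges inside $F$, together with $K_v(v,\bar p)$ for every $v\in H$. Its free variables are $F$ and $\bar p$.

These views determine $Q_H$. Let $G,R$ agree on them, let $g_0:H\to G$, and put $\bar p=(g_0(u))_u$. Using the three views in turn, we obtain:

- $g_1:H-e\to R$, equal to $g_0$ on $e$;
- $g_2:H-e-e'\to G$, equal to $g_1$ on $e\cup e'$, and so also preserving $e$;
- $g_3:H-e'\to R$, equal to $g_2$ and $g_1$ on $e'$, and so also preserving $e'$.

Here only edges are deleted. Each step supplies the conjuncts $K_v$ needed by the next one.

*Step 3: what a rewriting would imply.* Let $\sigma:H\to S$ be a section. The edges of $\sigma(H)$ inside any one copy of $K$ correspond to a forest in $K$ with at most one special vertex per component. A nonempty such forest has a nonspecial leaf, which would have degree 1 in $\sigma(H)$. So there are no such edges.

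Let $I$ be the set of vertices that $\sigma$ sends to old elements. It is independent, since $S$ has no edge between old elements. Each component $D$ of $H\setminus I$ is sent into one copy of some $V_F$. By Step 1 this copy belongs to an automorphism $g$, so $D$ avoids $g(F)$ and $N(D)\subseteq g(F)$. Hence:

(∗) Every component of $H\setminus I$ is an automorphic image of a component $C$ of some $H\setminus F$, with $N(C)$ independent.

*Step 4: $H$ has a cut vertex.* Take a leaf block and a depth-first search tree of it, rooted at its cut vertex. Let $e$ join a deepest vertex to its parent. As degrees are at least 2, this parent is not the root, and each of its other children is a leaf adjacent to a higher ancestor. So the block stays connected when both ends of $e$ are deleted.

Choose $e'$ in the same way in another leaf block. Then each $H\setminus F$ is connected and has neighborhood $F$, contradicting (∗).

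*Step 5: $H$ is 2-connected.* Choose an induced path $u,v,w$, if possible one whose ends have only one common neighbor. Put $e=uv$ and $e'=vw$. Each $C$ in (∗) has at least two neighbors, so $N(C)=\{u,w\}$ and $v\notin C$.

After moving $I$ by an automorphism we have $u,w\in I$, and so $v\notin I$. Let $D=g(C)$ be the component of $H\setminus I$ containing $v$. Then $N(D)=\{u,w\}$, so $g$ preserves $\{u,w\}$, and $C,D$ are different components of $H\setminus\{u,w\}$.

The vertex $v'=g^{-1}(v)\in C$ is a second common neighbor of $u,w$. By our choice, the ends of *every* induced two-edge path therefore have two common neighbors. If $x\in D$ is adjacent to $u$, apply this to the path $x,u,v'$: the second common neighbor can only be $w$. Symmetrically, each neighbor of $w$ in $D$ is adjacent to $u$.

So the map that is $g$ on $C$ and the identity elsewhere is an endomorphism of $H$. It misses $C$, which is impossible in a core. □

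## V. Room for a hunt

Dumbbells are wild and yet decidable. For undecidability we also need enough structures below $Q$ to encode an arbitrary signature. A *twig* is a tree with at most two atoms that maps to $Q$.

**Definition 12.** *The pair $(Q,\mathcal V)$ is **roomy** if for every $n$ there are $n$ finite connected $Q$-free structures that map to $Q$, none of which maps to $S(\mathcal V,Q)$, to a twig, or to another of them.*

If the pair is roomy, then $S$ and all twigs are $Q$-free, and $Q$ has an atom of arity at least 2.

**Lemma 13 (Main Lemma).** *Let $Q$ be a connected Boolean core. If $\mathcal V$ determines $Q$ and $(Q,\mathcal V)$ is roomy, then DET($Q$) and its finite version are undecidable.*

### A. Queries with a cycle

**Lemma 14.** *If $Q$ is a connected core that is not a tree, and $S(\mathcal V,Q)$ is $Q$-free, then $(Q,\mathcal V)$ is roomy.*

*Proof:* Pick an occurrence of a variable in an atom that lies on a cycle of the incidence multigraph. Take two disjoint copies of $Q$ and exchange the two elements standing at this occurrence. Call the result $D$.

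The incidence multigraph of $D$ is a double cover of that of $Q$. So every homomorphism from a tree to $Q$ lifts to $D$. There is no section $Q\to D$, because going around the cycle changes the copy. Thus $D$ is $Q$-free.

Given $T_1,\dots,T_n$, let $B$ be the disjoint union of $S$, $D$ and the $T_i$. It is $Q$-free. By (F2) some finite structure maps to $Q$ but not to $B$, and has girth exceeding the number of atoms of $Q$ and of each $T_i$. Let $T_{n+1}$ be one of its components that does not map to $B$.

This component contains no copy of $Q$, so it is $Q$-free. It maps to no twig, since twigs map to $D$. Finally, the image of an earlier $T_i$ in $T_{n+1}$ would be a tree mapping to $Q$, which would give $T_i\to D$. □

### B. Trees without self-joins

**Lemma 15.** *Let $Q$ be a self-join-free tree that is neither hierarchical nor a dumbbell. Then $(Q,\mathcal V)$ is roomy for some $\mathcal V$ determining $Q$.*

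*Proof:* Call an atom $e$ *inner* if it has two variables $y,z$ that each occur in another atom. An inner atom exists because $Q$ is not hierarchical. Given $e,y,z$, delete $e$, and let $Q_y,Q_z$ be the components of $y$ and $z$. Let $Q_e$ consist of all other atoms, including $e$.

Take the views $Q_y\cup Q_e$ with $z$ free, $Q_e$ with $y,z$ free, and $Q_e\cup Q_z$ with $y$ free. They determine $Q$. From a green $Q$, the first view gives a red $Q_y\cup Q_e$ at some $(y',z)$, the second a green $Q_e$ at $(y',z)$, and the third a red $Q_e\cup Q_z$ at $y'$.

The shadow consists of three copies of $Q_e$, on $(y_1,z)$, $(y,z)$ and $(y,z_1)$ and otherwise disjoint, with $Q_y$ attached at $y_1$ and $Q_z$ at $z_1$.

A *chain* is an alternating sequence $\alpha_0x_1\alpha_1\cdots x_m\alpha_m$ of atoms and variables of $Q$, where $x_t$ occurs in $\alpha_{t-1}$ and $\alpha_t$, and $x_t\ne x_{t+1}$. It denotes the tree made of disjoint copies of these atoms, with consecutive copies glued at the $x_t$. This tree maps to $Q$.

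Our chains run from an atom $a$ to an atom $c$, each used only once. A homomorphism between two such chains of equal length must take the path from $a$ to $c$ onto the other path, so the two sequences are equal. A chain longer than the path from $a$ to $c$ in $Q$ is $Q$-free. In each case below, $a\ne e$ is an atom containing $y$.

*Case 1: some inner atom $e$ has a third variable $u$.* Let $c\ne e$ contain $z$, and take
$$a\,y\,e\,(u\,e\,y\,e)^i\,(u\,e\,z\,e)^{n-i}\,u\,e\,z\,c\qquad(1\le i\le n).$$
In a map to $S$, all $e$-atoms before the first gluing at $z$ go to the one on $(y_1,z)$. No later gluing is at $y$, so the $e$-atom on $(y,z_1)$ is never reached. But the last $e$-atom must go there.

*Case 2: all inner atoms are binary, and there are at least two.* Atoms on a path between inner atoms are inner. So we can choose inner atoms $e$ on $y,z$ and $e'$ on $z,u$. Let $c\neq e'$ contain $u$, and take
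$$a\,y\,e\,z\,e'\,u\,e'\,z\,(e\,y\,e\,z)^i\,e'\,u\,(e'\,z\,e'\,u)^{n-i}\,c\qquad(1\le i\le n).$$
Already the prefix $a\,y\,e\,z\,e'$ does not map to $S$.

*Case 3: there is only one inner atom $e$, and it is binary.* Every other atom contains $y$ or $z$. As $Q$ is not a dumbbell, we may assume that two further atoms $b,c$ contain $z$. Take the chain $a\,y\,e\,z\,(e\,y\,e\,z)^{n+1}c$. For $1\le i\le n$, attach copies of $b$ at its first and its $(i+1)$-st copy of $z$.

The resulting structures are incomparable, since homomorphisms fix the path. They are $Q$-free, since the last copy of $z$ has no $b$. They do not map to $S$, since the old element $z$ has no $b$. □

### C. Proofs of the theorems

By Lemma 4 we may work with the components of the core. Theorem 3 follows from Lemmas 13 and 14.

For Theorem 1, Lemmas 7 and 10 characterize tameness. Lemmas 7 and 9 give the algorithm, because shadows of a self-join-free query are computable in polynomial time. Any other component is undecidable: by Lemmas 10, 13 and 14 if it is not a tree, and by Lemmas 13 and 15 if it is.

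For Theorem 2, the equality $\chi(H)=\omega(H)$ says that the core of $H$ is complete, and then Lemma 8 applies. Otherwise the core has a component that is not complete, since any two cliques are comparable. Its query is not a tree, as $E(u,v),E(v,u)$ form a cycle. Apply Lemmas 11, 13 and 14.

> **OUTLINE.** Only the Main Lemma remains, and we fix its $Q$ and $\mathcal V$. We will modify the views so that their free variables need a *license*. The initial green match of $Q$ is licensed, which is enough to produce the shadow. New elements inherit licenses only if an auxiliary instance of the determinacy problem is positive. All of this has to be written in the signature of $Q$.

## VI. Two normal forms

Call a view *proper* if it is connected, maps to $Q$, has a free variable, and has an atom of arity at least 2. Each variable of a proper view occurs in such an atom.

**Lemma 16.** *We may assume that all views of $\mathcal V$ are proper.*

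*Proof:* After Lemma 4(i), an improper view is either Boolean or a conjunction $V(x)$ of unary atoms. Let $\mathcal V'$ consist of the proper views $W$ and all views $W\wedge V(x)$, with $V$ such a conjunction and $x$ free in $W$. Its shadow maps to $S$, so $(Q,\mathcal V')$ is roomy.

Suppose $(G,R)$ is a counterexample for $\mathcal V'$. Rename elements so that $G$ and $R$ share exactly the elements occurring in answers to proper views. The views $V(x)$ agree on these elements. Add to each structure the unshared elements of the other, with their unary atoms only. Then add to both the same disjoint copy of every Boolean view.

Now all of $\mathcal V$ agrees. The red structure is still $Q$-free, since $Q$ is connected, has a nonunary atom, and does not map to $S$. This contradicts the assumption that $\mathcal V$ determines $Q$. □

**Lemma 17.** *It is undecidable whether a finite set $\mathcal W$ of connected CQs determines a connected CQ $\Phi(p)$ with one free variable, all without constants. The same holds for finite determinacy.*

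*Proof:* Take an instance of (F1), with query $Q_0(\bar x)$. Let $\bar c$ list its constants, now regarded as variables, and one further new variable. Prefix the arguments of every atom with $\bar c$, and make $\bar c$ free in every query. Add a new relation $J(p,\bar c,\bar x)$, which is also a view, and put $\Phi(p)=\exists\bar c,\bar x\;J(p,\bar c,\bar x)\wedge Q_0(\bar c,\bar x)$.

Two structures refuting the old instance also refute the new one, once we prefix their atoms and add a single $J$-atom to both. Conversely, if two structures refute the new instance, then they disagree on some $Q_0(\bar c,\bar x)$, and their atoms with this prefix refute the old instance. Should two constants get the same value, take products with a finite structure that has distinct constants and full relations. Finiteness is preserved throughout. □

Fix such an instance $(\mathcal W,\Phi)$, over a signature $\Delta$.

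## VII. Spinning a web

### A. Slots and wires

A *slot* $\kappa=(\alpha,i)$ is a position $i$ in an atom $\alpha$ of $Q$ of arity at least 2. Let $[\kappa]$ be the variable standing there. An element *fits* $\kappa$ in a structure if it stands at position $i$ of some atom with the relation symbol of $\alpha$.

Choose $V_0\in\mathcal V$, a homomorphism $V_0\to Q$, and an occurrence of a free variable $x$ in a nonunary atom of $V_0$. Let $\kappa_0$ be the image of this occurrence, and let $o=[\kappa_0]$. Let $\mathrm{Foot}(x)$ be $V_0$ with all other variables quantified.

We will simulate the following relation symbols, each argument of which has a slot:

- the symbols of $\Delta$, a unary $M$ and a binary $L$, with all slots $\kappa_0$;
- for each slot $\kappa$, a binary $P_\kappa$ with slots $(\kappa,\kappa_0)$.

Take four structures from Definition 12 for each argument of each symbol, all pairwise incomparable, and call them *tags*. They can be found by exhaustive search. We may assume that they are cores and have more elements than the largest arity in $Q$, since only finitely many cores are that small. Let $N$ exceed the number of elements of $Q$ and of every tag.

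A *zigzag* of length $m$ on two different positions $i,j$ of $\alpha$ has elements $v_0,\dots,v_m$ and $m$ atoms with the symbol of $\alpha$. The $t$-th atom contains $v_{t-1}$ and $v_t$, the even-numbered one at position $i$ and the odd-numbered one at position $j$. Its other arguments are fresh. A zigzag *folds* onto any atom with that symbol: send each element to the argument at its position.

A *wire* from $\kappa$ to $\kappa'$ is a sequence of zigzags of length at least $N$, glued end to end. It starts in slot $\kappa$ and ends in slot $\kappa'$, and consecutive zigzags meet in slots holding the same variable of $Q$. So it maps to $Q$, with its ends going to $[\kappa]$ and $[\kappa']$. Wires exist between any two slots because $Q$ is connected. We can always lengthen the first zigzag by 2.

### B. Legs, pins and gadgets

For each tag $T$, fix a map $T\to Q$ and an occurrence of an element $t_0$ in a nonunary atom $\beta$. The map sends this occurrence to a slot. A *leg* at $\kappa$ is a wire from $\kappa$ to that slot, with $T$ glued to its end at $t_0$. The start of the wire is the *root*. A *pin* at $\kappa$ consists of two legs at $\kappa$ with a common root.

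The *gadget* of a symbol $r$ with slots $\kappa_1,\dots,\kappa_k$ has *ports* $x_1,\dots,x_k$ and *knots* $n_1,\dots,n_k$. It consists of:

- a wire from $n_i$ to $n_{i+1}$ for each $i<k$, with both end slots $\kappa_0$;
- a *port wire* from $x_i$ (slot $\kappa_i$) to $n_i$ (slot $\kappa_0$) for each $i$;
- a pin at $\kappa_i$ rooted in $x_i$, and a pin at $\kappa_0$ rooted in $n_i$, for each $i$.

All legs of all gadgets use different tags. The port wires of $r$ have length $\ell_r$ or $\ell_r+1$, where $\ell_r$ exceeds the length of its wires between knots.

From now on $r(\bar x)$ is a *macro*, which stands for a CQ over the signature of $Q$. This CQ is the gadget of $r$, with the ports free, together with $\mathrm{Foot}$ at every port except the first port of $P_\kappa$. In $Q$, the macro $P_\kappa$ holds at $([\kappa],o)$, and every other macro holds at $(o,\dots,o)$.

We choose $\ell_L$ last. The first zigzag of the first port wire of $L$, called the *long zigzag*, is made longer than the number of elements of any pin and of any $\Delta$-macro.

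**Definition 18.** *A **web** consists of a base $A$ with $A\to S$, and of copies of gadgets attached to it. Each port is identified with an element that fits its slot in $A$. All other elements of the copies are fresh.*

**Lemma 19.** *(i) A web is $Q$-free.*

*(ii) A homomorphism from a pin to a web sends the root to the root of a copy of that pin.*

*(iii) A gadget maps to a web with its ports at $\bar a$ only if a copy of it was attached at $\bar a$.*

*Proof:* A web consists of *junctions* joined by zigzags of length at least $N$. The junctions are the base, the copies of tags, the knots, and the meeting points inside wires. A connected substructure with fewer than $N$ elements meets at most one junction. Folding the adjacent zigzags maps it to $A$, to a tag, or to a twig. All of these are $Q$-free, which proves (i).

(ii) Let $h$ map a leg with root $x$ and tag $T$ to the web. By the same folding and by Definition 12, $h(T)$ meets a copy $T'$ of the same tag. The map $h$, followed by the fold onto $T'$, is surjective because $T$ is a core.

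The greatest distance from $t_0$ in $T'$ is attained at some $t^*$ outside $\beta$. The fold sends the zigzag into $\beta$, so $t^*=h(t)$ for some $t\in T$. If $x'$ is the root of the leg containing $T'$, then
$$\mathrm{dist}(h(x),t^*)\le \mathrm{dist}(x,t)\le \mathrm{dist}(x',t^*).$$
As $x'$ separates this leg from the rest of the web, $h(x)$ lies in this leg. The image of the root of a pin thus lies in copies of both its legs. Different legs meet only in their roots, and (ii) follows.

(iii) Let $h$ map the gadget of $r$ to the web. By (ii), $h(n_i)$ is the $i$-th knot of a copy of this gadget, and $h(x_i)\in A$. Knots of different copies are at distance at least $2\ell_r$, so all $h(n_i)$ lie in one copy.

A path from $h(n_i)$ to $A$ through another port wire has length at least $N+\ell_r>\ell_r+1$. Hence the only element of $A$ close enough to be $h(x_i)$ is the $i$-th port of that copy. □

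## VIII. How to catch the red query

Read $\mathcal W$ and $\Phi$ through the macros, and define
$$\begin{aligned}
\mathrm{Link}_\kappa(x,q)&=\exists w\;P_\kappa(x,w)\wedge L(w,q),\\
\mathrm{Lic}_\kappa(x)&=\exists q\;\mathrm{Link}_\kappa(x,q)\wedge M(q),\\
\mathrm{Seed}(w)&=\exists q\;L(w,q)\wedge\Phi(q)\wedge M(q),\\
\mathrm{Tie}(w,q)&=\mathrm{Seed}(w)\wedge L(w,q).
\end{aligned}$$

Let $V(\bar b)=\exists\bar s\;\Psi(\bar b,\bar s)$ belong to $\mathcal V$, and let $h:V\to Q$. Let $O$ be the set of pairs $(x,\kappa)$ such that $h$ sends an occurrence of $x$ to the slot $\kappa$. Every variable of $V$ appears in $O$. Put
$$\begin{aligned}
U_{V,h}(\bar b,p,p')=\exists\bar s\;\;&\Psi\wedge\Phi(p)\wedge\Phi(p')\\
&\wedge\bigwedge_{(x,\kappa)\in O}\big(\mathrm{Link}_\kappa(x,p)\wedge\mathrm{Link}_\kappa(x,p')\big)
\wedge\bigwedge_{(x,\kappa)\in O,\;x\in\bar b}\mathrm{Lic}_\kappa(x).
\end{aligned}$$

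The set $\mathcal U$ consists of $\mathcal W$, $\mathrm{Tie}$ and all the $U_{V,h}$. It is computable from $(\mathcal W,\Phi)$. The purpose of $p$ and $p'$ is that one satisfies $M$ in green and the other in red, so that an element linked to both is licensed in either color.

**Lemma 20.** *If $\mathcal W$ determines $\Phi$, then $\mathcal U$ determines $Q$. The same holds for finite determinacy.*

*Proof:* Let $G,R$ agree on $\mathcal U$, let $g:Q\to G$, and put $p=g(o)$. Then $\mathrm{Tie}(p,p)$ holds in $G$, hence in $R$. So some $p'$ satisfies $L(p,p')\wedge\Phi(p')\wedge M(p')$ in $R$. Now $\mathrm{Tie}(p,p')$ holds in $R$, so $G\models L(p,p')$.

The $\Delta$-structures that the macros define in $G$ and $R$ agree on $\mathcal W$, and therefore on $\Phi$. Thus $\Phi(p)$ and $\Phi(p')$ hold in both $G$ and $R$.

For $D\in\{G,R\}$, let $D^*$ be the following substructure of $D\times Q$. Keep all unary atoms. Keep a nonunary atom with projections $r(\bar d)$ and $\alpha$ if
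$$D\models\mathrm{Link}_{(\alpha,i)}(d_i,p)\wedge\mathrm{Link}_{(\alpha,i)}(d_i,p')\quad\text{for every }i.$$
A match of $V\in\mathcal V$ in $D^*$ is a pair of homomorphisms $V\to D$ and $h:V\to Q$ satisfying the Link conjuncts of $U_{V,h}$. The Lic conjuncts then hold too, since $G\models M(p)$ and $R\models M(p')$. Hence
$$V(D^*)=\bigcup_h\;\{(\bar d,h(\bar b)):D\models U_{V,h}(\bar d,p,p')\}.$$

So $G^*$ and $R^*$ agree on $\mathcal V$. The map $x\mapsto(g(x),x)$ is a homomorphism $Q\to G^*$, with $w=p$ witnessing all links. Since $\mathcal V$ determines $Q$, we get $Q\to R^*\to R$. □

> **OUTLINE.** For the converse we turn two structures refuting $(\mathcal W,\Phi)$ into a counterexample for $\mathcal U$. The green structure contains $Q$, so macros have unintended matches near $Q$. The red structure will be a web, where they have none.

## IX. How the red query escapes

Let $G_0,R_0$ be $\Delta$-structures on a common domain that agree on $\mathcal W$ but not on $\Phi$. By symmetry, let $a\in\Phi(R_0)\setminus\Phi(G_0)$.

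Let $Q^\Delta$ be the $\Delta$-structure defined by the macros in $Q$, with domain $\mathrm{Foot}(Q)$. Put $G_1=G_0\times Q^\Delta$ and $R_1=R_0\times Q^\Delta$. These agree on $\mathcal W$. Call their domain $Z$.

For each $w\in\mathrm{Seed}(Q)$ choose a witness $q_w$ for the quantifier of $\mathrm{Seed}$, and let $a_w=(a,q_w)$. Then $a_w\in\Phi(R_1)\setminus\Phi(G_1)$.

### A. The green structure

To build $G$, take the disjoint union of $Q$ and the set $Z$, and attach:

- a copy of $\mathrm{Foot}$ at each element of $Z$;
- a gadget for each atom of $G_1$;
- for each $w\in\mathrm{Seed}(Q)$, an $L$-gadget at $(w,a_w)$, *without* the pin at its first port.

The identity on $Q$ and the second projection on $Z$ extend to a homomorphism $\rho:G\to Q$, since everything we attached holds in $Q$ at the projected tuples. The only connections between $Q$ and the rest of $G$ are the long zigzags.

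Let $G^-$ be $G$ without the atoms of $Q$. It becomes a web if we add the missing pin and a $\mathrm{Foot}$ at each $w\in\mathrm{Seed}(Q)$. So Lemma 19 applies to matches inside $G^-$.

**Lemma 21.** *(i) The $\Delta$-facts true in $G$ with an argument in $Z$ are exactly the atoms of $G_1$.*

*(ii) If $G\models L(v,q)\wedge\Phi(q)$, then $q\notin Z$.*

*(iii) If $G\models\mathrm{Seed}(v)$, then $G\models L(v,a_w)$ for some $w$.*

*Proof:* A match of a $\Delta$-macro or of a pin that meets $Z$ cannot cross a long zigzag, so it lies in $G^-$. Lemma 19(iii) now gives (i).

If $q\in Z$ in (ii), then the pin at the second port of $L$ forces $q=a_w$ for some $w$. By (i) and the connectivity of $\Phi$, we get $a_w\in\Phi(G_1)$, which is false.

For (iii), note that $\mathrm{Seed}(v)$ supplies both $\mathrm{Foot}(v)$ and the first-port pin of $L$ at $v$. If $v\in Q$, applying $\rho$ shows that $v\in\mathrm{Seed}(Q)$, and $w=v$ works.

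Otherwise, by Lemma 19(ii), the match of that pin uses an atom of $Q$. So $v$ lies strictly inside the long zigzag attached at some $w$. Since $v$ fits $\kappa_0$, it is an even-numbered element $v_{2t}$ of this zigzag. Fold the part before $v_{2t}$ onto the atom following it, and fix the rest of the attached gadget. This gives a match of $L(v,a_w)$. □

### B. The red structure

To *write* a query at a tuple is to add a copy of its body, with the macros expanded, the free variables at that tuple, and the other variables fresh. To build $R$, start with the elements of $G$ and no atoms, and then:

**(R1)** for each $U=U_{V,h}$ and each tuple of $U(G)$, write $U$ without its two $\Phi$ conjuncts;

**(R2)** write every atom of $R_1$, and every $\Delta$-fact true in $G$ with no argument in $Z$;

**(R3)** write $L(v,q)$ for each $(v,q)\in\mathrm{Tie}(G)$, and $M(a_w)$ for each $w\in\mathrm{Seed}(Q)$.

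Let $A$ be what remains of $R$ after removing the atoms and non-port elements of all gadgets. There is a homomorphism $f:A\to G$ fixing the elements of $G$. On each copy from (R1), use a match in $G$ witnessing its tuple. The copies of $\mathrm{Foot}$ from (R2) and (R3) are rooted at elements that satisfy $\mathrm{Foot}$ in $G$, so they can be mapped too.

**Lemma 22.** *$R$ is a web with base $A$. Hence $R$ is $Q$-free, and a macro fact holds in $R$ exactly if it was written.*

*Proof:* The atoms of $A$ form copies of views $V\in\mathcal V$, where $\mathrm{Foot}$ counts as $V_0$. The elements standing for the quantified variables of $V$ in one copy occur in no other copy. Send each copy onto the copy of $V$ in $S$ indexed by the match that $\rho f$ induces, and send all other elements by $\rho f$. This gives $A\to S$.

The first port of $P_\kappa$ fits its slot by the definition of $O$. Every other port has a $\mathrm{Foot}$. Now apply Lemma 19. □

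### C. The views see no difference

**Lemma 23.** *$G$ and $R$ agree on $\mathcal U$.*

*Proof: The views $\mathcal W$.* By Lemmas 21(i) and 22, the $\Delta$-facts true in $G$ and in $R$ form disjoint unions $G_1\sqcup D$ and $R_1\sqcup D$, for the same structure $D$ on $G\setminus Z$. The views of $\mathcal W$ are connected, so they agree. We also obtain:

(†) In $R$, only elements of $G$ satisfy $\Phi$. On $G\setminus Z$, the structures $G$ and $R$ agree on $\Phi$.

Lemma 21(ii) gives a second observation:

(‡) An $L$-fact written in (R1) starts at a fresh element. It ends in $G\setminus Z$ or at the fresh witness of a Lic conjunct.

Finally, $M$ holds in $R$ only at these fresh witnesses and at the elements $a_w$.

*The view Tie.* Let $(v,q)\in\mathrm{Tie}(G)$. By Lemma 21(iii), some $(v,a_w)$ is in $\mathrm{Tie}(G)$ as well. So $L(v,q)$, $L(v,a_w)$, $M(a_w)$ and $\Phi(a_w)$ hold in $R$, and $(v,q)\in\mathrm{Tie}(R)$.

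Conversely, let $(v,q)\in\mathrm{Tie}(R)$. The witness of $\mathrm{Seed}(v)$ satisfies both $\Phi$ and $M$, so by (†) it is some $a_w\in Z$. By (‡), the fact $L(v,a_w)$ was written in (R3), so $v$ is an element of $G$. By (‡) again, $L(v,q)$ was written in (R3). Thus $(v,q)\in\mathrm{Tie}(G)$.

*The views $U=U_{V,h}$.* The inclusion $U(G)\subseteq U(R)$ follows from (R1), with Lemma 21(ii) and (†) supplying the two omitted conjuncts.

Conversely, let $\mu$ be a match of $U$ in $R$. Facts $P_\kappa$ were written only in (R1), and each ends at a fresh element that starts exactly one $L$-fact. So the Link facts true in $R$ are exactly those written in (R1), including those inside Lic conjuncts. The map $f$ takes them to Link facts true in $G$.

By (†) and (‡), the elements $\mu(p),\mu(p')$ lie in $G\setminus Z$ and satisfy $\Phi$ in $G$. No element of $G\setminus Z$ satisfies $M$ in $R$, so $\mathrm{Lic}_\kappa(d)$ holds in $R$ only if it was written in (R1). In that case $d$ is an element of $G$, and $\mathrm{Lic}_\kappa(d)$ holds in $G$. Hence $\mu$ sends every free variable of $U$ to an element of $G$, which $f$ fixes.

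Each variable of $V$ is the first argument of some $P_\kappa$, so $\mu$ sends it into $A$. Every gadget atom has an argument outside $A$, so $\mu$ maps the atoms of $V$ to atoms of $A$. Thus $f\mu$ satisfies every conjunct of $U$ in $G$, with the same values of the free variables. □

We have $Q\to G$ and $Q\not\to R$, so $(G,R)$ is a counterexample for $\mathcal U$. It is finite whenever $G_0$ and $R_0$ are. Together with Lemma 20, this shows that $\mathcal W$ determines $\Phi$ if and only if $\mathcal U$ determines $Q$, both in the unrestricted and in the finite sense. By Lemma 17 **the Main Lemma follows, and with it Theorems 1, 2 and 3.** □
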